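# A NECESSARY AND SUFFICIENT CONDITION FOR LÉVY'S INEQUALITY FOR SUMS OF REAL RANDOM VARIABLES INDEXED BY A PARTIALLY ORDERED SET

Claude

*Autonomous unpublished manuscript*

Independent real random variables are attached to points of a set and summed over the members of a class of subsets. Lévy's maximal inequality, with no change in the level, is shown to hold for all points and all distributions if and only if the class has finite breadth. The best constant is at most exponential in the breadth, and for classes closed under intersection it is also at least exponential. For the principal ideals of a partial order, the condition is that some standard example be omitted; finite order dimension is not needed. Bounds for Brunk's estimator of an integral regression function follow.

*AMS subject classifications.* Primary 60E15; secondary 60F15, 60G50, 06A07.

*Key words and phrases.* Lévy's inequality, partially ordered index sets, breadth, integral regression functions.

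**1. Introduction.** Fix points $t_1,t_2,\ldots$ of a set $\Delta$, repetitions allowed, and attach to them independent real random variables $X_1,X_2,\ldots$. For $A\subset\Delta$, write $S_n(A)$ for the sum of the $X_k$ with $k\le n$ and $t_k\in A$, and put $S_n=S_n(\Delta)$. For a nonempty class $\mathscr A$ of subsets of $\Delta$, put $S_n(\mathscr A)=\max_{A\in\mathscr A}S_n(A)$. Call $\mathscr A$ a *Lévy class* if there is a finite $K$ such that

$$P\big[\max_{A\in\mathscr A}\{S_n(A)+\operatorname{med}(S_n-S_n(A))\}\ge\lambda\big]\le K\,P[S_n\ge\lambda] \tag{1}$$

for all $n$, all real $\lambda$, all points $t_k$ and all distributions of the $X_k$. For symmetric variables, (1) gives

$$P[S_n(\mathscr A)\ge\lambda]\le K\,P[S_n\ge\lambda]. \tag{2}$$

The example of most interest is the class $\mathscr W$ of principal ideals $\{s:s\ll t\}$ of a partial order $\ll$.

For a linear order, (1) is Lévy's inequality, with $K=2$. For the coordinate-wise order on $\beta$-dimensional Euclidean space $R_\beta$, Paranjape and Park (1973) obtained (2) on a grid with $K=2^\beta$. Related inequalities are due to Wichura (1969), Cairoli (1970) and Gabriel (1977). Wright (1981) embedded arbitrary points in a grid. He deduced a law of the iterated logarithm for $S_n(\mathscr W)$ with no condition on the design, and applied it to an estimator of Brunk (1970). This approach treats one coordinate at a time, so it requires an order of finite dimension.

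The closest general result is that of Bednorz and Latała (2014). They proved a Lévy–Ottaviani inequality for every Vapnik–Chervonenkis class, even in Banach spaces, in which the level $\lambda$ on the right is replaced by $\lambda/K$. Once the level is changed, the order of the tail probability is lost. Entropy bounds for Gaussian suprema, such as those of Adler and Samorodnitsky (1987), keep the level but in general carry an additional power of $\lambda$. Bednorz and Martynek (2018) discuss the problem of keeping the level in a related setting.

Here we identify all Lévy classes. The *breadth* of $\mathscr A$ is the supremum of the integers $m$ for which there are $x_1,\ldots,x_m\in\Delta$ and $A_1,\ldots,A_m\in\mathscr A$ with

$$x_i\in A_j\quad\text{if and only if}\quad i\ne j. \tag{3}$$

A chain has breadth at most 1, and the orthants of $R_\beta$ have breadth $\beta$. Theorem 1 shows that a class of finite breadth $d\ge1$ satisfies (1) with $K\le C^d$, where $C$ is absolute. Theorem 2 shows that finite breadth is necessary, already for random signs or for standard normal variables. Thus the inequality holds on some orders of infinite dimension, such as the subspaces of $R_3$ under inclusion. It fails for the order induced by a circular cone in $R_3$, whose ideals form a Vapnik–Chervonenkis class.

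The results concern real variables and a constant level. Whether finite breadth gives (2) for norms of Banach space valued sums is left open. We have not evaluated $C$, and we do not improve the constant $2^\beta$ for orthants.

**2. The maximal inequality.** Let $\mathscr F_n(A)$ be the $\sigma$-field generated by the variables in the sum $S_n(A)$.

**THEOREM 1.** *There is an absolute constant $C_0$ with the following property. If $\mathscr A$ has breadth at most $d$, where $1\le d<\infty$, then for all points $t_k$, all independent real $X_k$, all $n$ and all real $\lambda$,*

$$E\max_{A\in\mathscr A}\big(P[S_n\ge\lambda\mid\mathscr F_n(A)]\big)^2\le C_0^d\,P[S_n\ge\lambda]. \tag{4}$$

*In particular, (1) holds with $K=4C_0^d$.*

The proof reduces the problem to variables with three values. For these we compare exponential moments, which gives the result up to a power of $\log(1/P[S_n\ge\lambda])$. A recursion then removes that factor. Four lemmas are needed. Throughout, $C$ denotes an absolute constant which may change from line to line, and a maximum over an empty family is $-\infty$.

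It is convenient to pass to complements. Call a family $\mathscr B$ of subsets of a finite set $I$ *$d$-bounded* if there are no $i_0,\ldots,i_d\in I$ and $B_0,\ldots,B_d\in\mathscr B$ such that $i_j\in B_l$ exactly when $j=l$. If $\mathscr A$ has breadth at most $d$, then the sets $\{k\le n:t_k\notin A\}$ form a $d$-bounded family. We use three elementary facts.

(a) The property passes to subfamilies and to traces on subsets of $I$. It persists when all unions of members, including the empty set, are adjoined.

(b) The union of any subfamily is the union of at most $d$ of its members, because each member of a minimal subcover has a point lying in no other member.

(c) No set of $d+1$ points is shattered.

Fact (b) will show that the union of all small sets is small. The same observation links the star number of Hanneke and Yang (2015) to Alexander's capacity function. For numbers $v_i$ indexed by $I$, write $v(B)=\sum_{i\in B}v_i$.

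**LEMMA 1.** *Let $\mathscr B$ be $d$-bounded.*

(i) *At most $\binom{k+d}{d}$ members of $\mathscr B$ have $k$ or fewer points.*

(ii) *Suppose that $\mathscr B$ contains $\varnothing$ and is closed under unions. Let $v_i\ge0$, $r>0$ and $0<\varepsilon<1$. There is a random family $\mathscr C\subset\mathscr B$, with at most $2^{17d/\varepsilon}$ members, which has the following property. For each $B\in\mathscr B$ with $v(B)\le r$, the probability is at least $1/2$ that some $B'\in\mathscr C$ satisfies $B'\supset B$ and $v(B'\setminus B)\le\varepsilon r$.*

Part (i) goes back to Füredi and Tuza (1985). Part (ii) adapts the sampling arguments of Clarkson and Shor (1989) and of Helmbold, Sloan and Warmuth (1990).

**PROOF.** (i) List these members as $B_1,\ldots,B_m$ in order of nondecreasing size. For $l>j$ we have $B_l\not\subset B_j$. Hence we may choose a minimal set $Q_j\subset I\setminus B_j$ which meets every $B_l$ with $l>j$. By minimality, each point of $Q_j$ is the only point of $Q_j$ in some $B_l$, so $|Q_j|\le d$.

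The skew form of Bollobás's theorem (Frankl (1982), Kalai (1984)) states the following. If $|Q_j|\le d$, $|B_j|\le k$, $Q_j\cap B_j=\varnothing$, and $Q_j\cap B_l\ne\varnothing$ for $j<l$, then $m\le\binom{k+d}{d}$. This proves (i).

(ii) Put $\rho=4d/(\varepsilon r)$. Form a random set $N$ by including each $i\in I$ independently with probability $\pi_i=\min(1,\rho v_i)$. For $Q\subset I$, let $[Q]$ be the largest member of $\mathscr B$ disjoint from $Q$. Define

$$\mathscr C=\{[N\setminus B]:B\in\mathscr B,\ |N\cap B|\le16d/\varepsilon\}.$$

The set $[N\setminus B]$ depends on $B$ only through its trace on $N$. Part (i), applied to these traces, gives the bound on $|\mathscr C|$.

Fix $B$ with $v(B)\le r$, and let $B'=[N\setminus B]$, which contains $B$. For $i\notin B$, let $E_i$ be the event that $i\in[N\setminus(B\cup\{i\})]$. It is independent of $\{i\in N\}$, and $\{i\in B'\}=E_i\cap\{i\notin N\}$. Since $\rho v_i(1-\pi_i)\le\pi_i$,

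$$\rho\,Ev(B'\setminus B)\le\sum_{i\notin B}\pi_iP(E_i)=E\,\#\{i\in N\setminus B:E_i\text{ occurs}\}\le d.$$

The last inequality holds because each $i$ counted is the only point of $N\setminus B$ in some member of $\mathscr B$. Also $E|N\cap B|\le4d/\varepsilon$. By Markov's inequality, each of the events $v(B'\setminus B)>\varepsilon r$ and $|N\cap B|>16d/\varepsilon$ has probability at most $1/4$. ∎

Call a random variable *ternary* if it is uniformly distributed on three numbers, not necessarily distinct, whose sum is zero. In the next three lemmas the variables $\xi_i$, $i\in I$, are independent and ternary, and

$$T=\xi(I),\qquad Z(B)=\xi(I\setminus B)-\tfrac12\xi(B).$$

For $\theta>0$ put

$$L_i=e^{\theta\xi_i}/Ee^{\theta\xi_i},\qquad v_i=\operatorname{Var}L_i.$$

Then $0<L_i\le3$, $v_i\le2$, and

$$EL_i^2\le e^{v_i},\qquad EL_i^{1/2}\le e^{-v_i/15},\qquad Ee^{-\theta\xi_i/2}\le e^{-v_i/4}Ee^{\theta\xi_i}. \tag{5}$$

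The first inequality is immediate. The second follows from

$$2-2EL_i^{1/2}=E(L_i^{1/2}-1)^2\ge v_i/(1+\sqrt3)^2.$$

For the third, let $y_1,y_2,y_3$ be the values of $L_i$; their sum is 3. Each value of $-\xi_i/2$ is the average of the other two values of $\xi_i$, so

$$\frac{Ee^{-\theta\xi_i/2}}{Ee^{\theta\xi_i}}=\frac13\sum_{j<l}\sqrt{y_jy_l}=1-\frac16\sum_{j<l}(\sqrt{y_j}-\sqrt{y_l})^2\le1-\frac1{36}\sum_{j<l}(y_j-y_l)^2=1-\frac{v_i}4.$$

**LEMMA 2.** *There is an absolute constant $C_1$ such that, for every $d$-bounded $\mathscr B$ and every $\theta>0$,*

$$E\max_{B\in\mathscr B}\exp\{\theta Z(B)+v(B)/20\}\le C_1^d\,Ee^{\theta T}.$$

**PROOF.** By scaling, take $\theta=1$. We have $|L_i-1|\le\sqrt{2v_i}$. Therefore, uniformly as $v_i\to0$,

$$\xi_i=\log L_i-E\log L_i=L_i-1+O(v_i).$$

Hence there is an absolute $v_0>0$ such that $v_i\le v_0$ implies

$$|\xi_i|\le2\sqrt{v_i},\qquad 0.45\,v_i\le\log Ee^{\pm\xi_i}\le0.55\,v_i. \tag{6}$$

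Split $I$ according to whether $v_i\le v_0$. The maximum in the lemma is at most the product of the corresponding maxima for the two traces of $\mathscr B$, and these are independent. So the two cases may be treated separately.

Suppose first that every $v_i>v_0$. By (5), the term belonging to $B$ has expectation at most $e^{-v_0|B|/5}Ee^T$. By Lemma 1(i),

$$\sum_{B\in\mathscr B}e^{-v_0|B|/5}\le\sum_{k\ge0}\binom{k+d}{d}e^{-v_0k/5}=(1-e^{-v_0/5})^{-d-1}\le C^d.$$

Now suppose that every $v_i\le v_0$. By (a), we may assume that $\mathscr B$ contains $\varnothing$ and is closed under unions. Let $\varepsilon\in(0,1)$ be a constant to be chosen below. For an integer $r\ge1$ and $B'\in\mathscr B$, put

$$\mathscr B_r=\{B\in\mathscr B:r-1\le v(B)\le r\},\qquad\mathscr B_r(B')=\{B\in\mathscr B_r:B\subset B',\ v(B'\setminus B)\le\varepsilon r\}.$$

Suppose that $\mathscr B_r(B')$ is nonempty, so that $r-1\le v(B')\le2r$. For its members,

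$$Z(B)\le\xi(I\setminus B')-\tfrac12\xi(B')+\tfrac32V,\qquad\text{where }V=\max_{B\in\mathscr B_r(B')}\xi(B'\setminus B). \tag{7}$$

We estimate $V$ by two standard results.

First, if a family of sets $D$ shatters no $d+1$ points and the $\eta_i$ are independent random signs, then

$$E\max_D\Big|\sum_{i\in D}a_i\eta_i\Big|\le C\Big(d\sum a_i^2\Big)^{1/2}.$$

This is Dudley's bound; see van der Vaart and Wellner (1996), Corollary 2.2.8 and Theorem 2.6.4. Together with symmetrization, (c) and (6), it gives $EV\le C\sqrt{dr}$.

Second, a convex 1-Lipschitz function of independent variables with values in $[0,1]$ exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ (Boucheron, Lugosi and Massart (2013), Theorem 6.10). Write $\xi_i=4\sqrt{v_i}(\zeta_i-\frac12)$ with $\zeta_i\in[0,1]$. Then $V$ is a convex function of the $\zeta_i$ with Lipschitz constant at most $4\sqrt{\varepsilon r}$.

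Integrating the tail bound, we obtain

$$Ee^{3V}\le C\exp\{C\sqrt{dr}+C\varepsilon r\},$$

where $C$ does not depend on $\varepsilon$. Now (7), independence, the Cauchy–Schwarz inequality and (6) give

$$\begin{aligned}E\max_{B\in\mathscr B_r(B')}e^{Z(B)}&\le Ee^{\xi(I\setminus B')}\,\big(Ee^{-\xi(B')}\big)^{1/2}\big(Ee^{3V}\big)^{1/2}\\&\le C\exp\{-0.175(r-1)+C\sqrt{dr}+C\varepsilon r\}\,Ee^T.\end{aligned}$$

Fix $\varepsilon$ so that $C\varepsilon\le0.05$, and use $C\sqrt{dr}\le0.025r+10C^2d$. The last expression is then at most $C^de^{-r/10}Ee^T$.

Take $\mathscr C$ from Lemma 1(ii), independent of the $\xi_i$. Given the $\xi_i$, a maximizer of $Z$ over $\mathscr B_r$ belongs to $\mathscr B_r(B')$ for some $B'\in\mathscr C$ with probability at least $1/2$. Therefore

$$E\max_{B\in\mathscr B_r}e^{Z(B)}\le2E\sum_{B'\in\mathscr C}\max_{B\in\mathscr B_r(B')}e^{Z(B)}\le2^{1+17d/\varepsilon}C^de^{-r/10}Ee^T,$$

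where empty families contribute zero. Multiply by $e^{r/20}$ and sum over $r$. ∎

The next lemma says that Chernoff's bound for $T$ is correct up to a power of its logarithm.

**LEMMA 3.** *There is an absolute constant $C_2$ with the following property. If $p=P[T\ge\lambda]=e^{-s}$ with $1\le s<\infty$, then*

$$Ee^{\theta(T-\lambda)}\le C_2s^3p\quad\text{for some }\theta>0.$$

**PROOF.** Let $P_\theta$ be the tilted measure with density $L=\prod_iL_i$. The probability $P_\theta[T\ge\lambda]$ is continuous in $\theta$, equals $p<1/2$ at $\theta=0$, and tends to 1 as $\theta\to\infty$. Choose $\theta$ so that it equals $1/2$. Put $\ell=1/Ee^{\theta(T-\lambda)}$, so that $T\ge\lambda$ exactly when $L\ge\ell$. Then

$$\tfrac12=E[L;L<\ell]\le\ell^{1/2}EL^{1/2},\qquad p\le\ell^{-1/2}EL^{1/2}.$$

Multiplying these and using (5) gives $p\le2e^{-2v(I)/15}$, so $v(I)\le13s$. Since $v_i\le2$, we can partition $I$ into $m\le14s$ blocks $J$, each with $v(J)\le3$.

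Take two independent copies of $(\xi_i)$, each with its law under $P_\theta$. Let $T_j$ be the sum that uses the second copy on the first $j$ blocks and the first copy elsewhere. Each $T_j$ has the $P_\theta$ law of $T$. The sums $T_0$ and $T_m$ are independent, so $T_0<\lambda\le T_m$ with probability $1/4$. On this event, $T_{j-1}<\lambda\le T_j$ for some $j$.

If $J$ is the $j$th block, then

$$E\exp\{\theta(T_j-T_{j-1})/2\}=\prod_{i\in J}EL_i^{3/2}\,EL_i^{1/2}\le\prod_{i\in J}EL_i^2\le e^3,$$

where the expectations inside the products are under $P$. Consequently, for $u>0$,

$$\tfrac14\le m\big\{P_\theta[\lambda\le T\le\lambda+u/\theta]+e^{3-u/2}\big\}.$$

Take $e^{u/2}=8e^3m$. Then the event $\lambda\le T\le\lambda+u/\theta$ has $P_\theta$ probability at least $1/(8m)$, and $L\le\ell e^u$ on it. Hence $p\ge1/(8m\ell e^u)$, which gives $1/\ell\le Cm^3p$. ∎

**LEMMA 4.** *There is an absolute constant $C_0$ such that, for every $d$-bounded $\mathscr B$ and every real $\lambda$,*

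$$P\big[\max_{B\in\mathscr B}Z(B)\ge\lambda\big]\le C_0^d\,P[T\ge\lambda].$$

**PROOF.** Fix $d$ and $n$, and consider all choices of $I$, $(\xi_i)$, $\mathscr B$ and $\lambda$ with $|I|\le n$. Denote the probability on the left by $q$ and that on the right by $p$. No $Z(B)$ exceeds the largest possible value of $T$, so $q=0$ when $p=0$. If $p>0$, then $p\ge3^{-n}$.

Let $\kappa(u)$ be the supremum of $q/p$ over the choices with $p\ge e^{-u}$. Then $\kappa(u)\le e^u$. For all large $u$, $\kappa(u)$ equals a finite number $\kappa^*$, and $q\le\kappa^*p$ for every choice. We must bound $\kappa^*$ independently of $n$.

Let $u\ge1$, and consider a choice with $p=e^{-s}$ and $u<s\le2u$. Take $\theta$ from Lemma 3, and use this $\theta$ to define the $L_i$ and $v_i$. Call $B\in\mathscr B$ *small* if $v(B)\le s/(4d)$. By Markov's inequality and Lemmas 2 and 3,

$$P[Z(B)\ge\lambda\text{ for some }B\text{ which is not small}]\le C_1^dC_2s^3e^{-s/(80d)}p. \tag{8}$$

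Let $U$ be the union of the small sets. By (b), $v(U)\le s/4$. Condition on the $\xi_i$ with $i\notin U$, and put

$$\lambda'=\lambda-\xi(I\setminus U),\qquad p'=P[\xi(U)\ge\lambda'\mid\xi_i,\ i\notin U].$$

Then $Ep'=p$. For small $B$, the inequality $Z(B)\ge\lambda$ reads

$$\xi(U\setminus B)-\tfrac12\xi(B)\ge\lambda'.$$

This is a problem of the same kind on the index set $U$. So the conditional probability that it holds for some small $B$ is at most $\kappa^*p'$. If $p'\ge e^{-s/2}$, it is at most $\kappa(u)p'$. Therefore

$$P[Z(B)\ge\lambda\text{ for some small }B]\le\kappa(u)p+\kappa^*E[p';\,p'<e^{-s/2}]. \tag{9}$$

To bound the last term, note that on $\{\xi(U)\ge\lambda'\}$ we have

$$1\le e^{-\theta\lambda'}Ee^{\theta\xi(U)}\prod_{i\in U}L_i.$$

Integrate over the $\xi_i$ with $i\in U$. The Cauchy–Schwarz inequality and (5) give

$$p'\le e^{-\theta\lambda'}Ee^{\theta\xi(U)}\,\big(p'e^{v(U)}\big)^{1/2}.$$

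When $p'<e^{-s/2}$, the last factor is at most $e^{-s/8}$. Taking expectations and using Lemma 3 again,

$$E[p';\,p'<e^{-s/2}]\le e^{-s/8}Ee^{\theta(T-\lambda)}\le C_2s^3e^{-s/8}p. \tag{10}$$

Together, (8), (9) and (10) show that

$$\kappa(2u)\le\kappa(u)+8C_2u^3\big\{C_1^de^{-u/(80d)}+\kappa^*e^{-u/8}\big\}. \tag{11}$$

Put $u_j=2^ju_0$, where $u_0\ge1$ is an absolute constant so large that

$$8C_2\sum_{j\ge0}u_j^3e^{-u_j/8}\le\tfrac12.$$

We also have $\sum_{j\ge0}u_j^3e^{-u_j/(80d)}\le Cd^3$. Summing (11) over $u=u_j$ yields

$$\kappa^*\le e^{u_0}+Cd^3C_1^d+\kappa^*/2.$$

Since $\kappa^*$ is finite, it is at most $C_0^d$ for an absolute $C_0$. ∎

**PROOF (THEOREM 1).** Let $I=\{1,\ldots,n\}$, and let $\mathscr B$ consist of the sets $\{k\le n:t_k\notin A\}$, $A\in\mathscr A$. Let $(X'_k)$ and $(X''_k)$ be independent copies of $(X_k)$, and define

$$W(B)=X(I\setminus B)+\tfrac12\{X'(B)+X''(B)\}.$$

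We may generate $(X_k,X_k',X_k'')$ by drawing three independent values from the law of $X_k$ and then permuting them at random, independently for each $k$. Condition on the values before permutation, and let $\bar X_k$ be their mean. The variables $\xi_k=X_k-\bar X_k$ are then independent and ternary, and $(X_k'+X_k'')/2=\bar X_k-\xi_k/2$. Thus

$$S_n=\sum_k\bar X_k+T,\qquad W(B)=\sum_k\bar X_k+Z(B).$$

Apply Lemma 4 conditionally, at the level $\lambda-\sum_k\bar X_k$, and integrate. This gives

$$P\big[\max_{B\in\mathscr B}W(B)\ge\lambda\big]\le C_0^d\,P[S_n\ge\lambda]. \tag{12}$$

Now condition instead on $X_1,\ldots,X_n$, and let $B$ correspond to $A$. The events

$$X(I\setminus B)+X'(B)\ge\lambda\qquad\text{and}\qquad X(I\setminus B)+X''(B)\ge\lambda$$

are conditionally independent. Each has conditional probability $P[S_n\ge\lambda\mid\mathscr F_n(A)]$, and together they imply $W(B)\ge\lambda$. Hence

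$$\max_{A\in\mathscr A}\big(P[S_n\ge\lambda\mid\mathscr F_n(A)]\big)^2\le P\big[\max_{B\in\mathscr B}W(B)\ge\lambda\mid X_1,\ldots,X_n\big],$$

and (4) follows from (12). On the event on the left of (1), some $P[S_n\ge\lambda\mid\mathscr F_n(A)]$ is at least $1/2$. This gives (1) with $K=4C_0^d$. ∎

**3. Lévy classes and partial orders.** Let $K(\mathscr A)$ be the least constant for which (2) holds for all $n$, all $\lambda>0$, all points and all independent symmetric variables.

**THEOREM 2.** *The following are equivalent.*

(i) *$\mathscr A$ has finite breadth.*

(ii) *$\mathscr A$ is a Lévy class.*

(iii) *For some $K$, (2) holds for all $n$, all $\lambda>0$ and all points when the $X_k$ are independent random signs.*

(iv) *The same is true when the $X_k$ are independent standard normal variables.*

*If the breadth is $d$, where $2\le d<\infty$, then $d+1\le K(\mathscr A)\le4C_0^d$. If in addition $\mathscr A$ is closed under intersections, then $K(\mathscr A)\ge e^{d/8}/2$.*

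**PROOF.** Theorem 1 shows that (i) implies (ii), and gives the upper bound. Clearly (ii) implies (iii) and (iv). For the converse, suppose that (3) holds with $m\ge2$, and take $n=m$ and $t_i=x_i$. Then $S_m(\mathscr A)\ge S_m-\min_iX_i$.

For random signs, take $\lambda=m-1$. The probability on the right of (2) is $2^{-m}$. The event on the left occurs whenever at most one sign is negative. Hence $K\ge m+1$.

For normal variables, take $\lambda=m$. The variable $R=S_m/m-\min_iX_i$ is independent of $S_m$, and $S_m(\mathscr A)\ge(m-1)S_m/m+R$. Therefore, for fixed $u>0$,

$$P[S_m(\mathscr A)\ge m]\ge P[R\ge u+1]\,P[S_m\ge m-u].$$

As $m\to\infty$, the first factor tends to 1, and $P[S_m\ge m-u]/P[S_m\ge m]\to e^u$. If the breadth is infinite, (2) thus forces $K\ge e^u$ for every $u$.

Finally, let $\mathscr A$ be closed under intersections, and take $m=d$ with random signs. The intersections of the $A_j$ cut out every proper subset of $\{x_1,\ldots,x_d\}$. So $S_d(\mathscr A)\ge d/2$ whenever at least half of the signs are positive, which has probability at least $1/2$. Hoeffding's inequality gives $P[S_d\ge d/2]\le e^{-d/8}$, and the last assertion follows. ∎

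For $m\ge3$, the *standard example* of order $m$ consists of $2m$ elements $x_i,y_j$ whose only strict relations are $x_i\ll y_j$ for $i\ne j$. It has order dimension $m$ (Dushnik and Miller (1941)).

**COROLLARY.** (i) *The principal ideals of a partially ordered set form a Lévy class if and only if, for some $m\ge3$, the set contains no standard example of order $m$ as an induced suborder.*

(ii) *Let $\Gamma\subset R_\beta$ be a closed convex cone with nonempty interior which contains no line, and let $s\ll t$ mean $t-s\in\Gamma$. Then $\mathscr W$ is a Lévy class if and only if $\Gamma$ is polyhedral.*

**PROOF.** (i) For principal ideals, (3) says that $x_i\ll y_j$ exactly when $i\ne j$. If $m\ge3$, transitivity excludes every other relation among these elements. So (3) describes an induced standard example, and Theorem 2 applies.

(ii) Let $\Gamma^*$ be the cone of linear functionals which are nonnegative on $\Gamma$. Suppose that $\Gamma$ is defined by $k$ such functionals, and that $x_i\ll y_j$ exactly when $i\ne j$. For each $j$, one of the functionals is larger at $x_j$ than at $y_j$, and hence larger at $x_j$ than at every other $x_i$. Different indices $j$ require different functionals, so the breadth is at most $k$.

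If $\Gamma$ is not polyhedral, then $\Gamma^*$ has infinitely many exposed rays (Rockafellar (1970), Corollary 18.7.1). Take $m$ of them, generated by $\ell_1,\ldots,\ell_m$. Choose $p_i\in\Gamma$ such that the members of $\Gamma^*$ vanishing at $p_i$ are exactly the nonnegative multiples of $\ell_i$.

Let $w$ be interior to $\Gamma$, and put $y_j=p_j-\delta w$. For small $\delta>0$ we have $\ell_j(y_j)<0<\ell_i(y_j)$ whenever $i\ne j$. Put $x_i=-ap_i$ with $a>0$. Then $\ell_j(y_j-x_j)<0$, so $x_j\ll y_j$ fails.

Let $i\ne j$. On the compact set of unit functionals $\ell\in\Gamma^*$ with $\ell(y_j)\le0$, the value $\ell(p_i)$ is positive, and so is bounded away from zero. For large $a$, therefore, $\ell(y_j-x_i)\ge0$ for all $\ell\in\Gamma^*$. This means that $x_i\ll y_j$. Since $m$ was arbitrary, the breadth is infinite. ∎

As an example, order the linear subspaces of $R_m$ by inclusion, with $m\ge3$. If $x_i\subset y_j$ exactly when $i\ne j$, then vectors chosen from the sets $x_j\setminus y_j$ are linearly independent. So the breadth is at most $m$, and Theorem 1 applies.

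No embedding in a grid of fixed dimension gives this conclusion. Among $n$ lines through the origin in general position, every pair is cut out by a principal ideal. Suppose that $\beta$ coordinates are assigned to the lines. For large $n$, repeated use of the Erdős–Szekeres theorem yields three lines along which every coordinate is monotone. Each orthant containing the outer two then contains the middle one.

**4. Integral regression functions.** Suppose that $Y_k=\mu(t_k)+X_k$ is observed, where $\mu$ is an unknown function on $\Delta$. Brunk's (1970) estimator, extended to a general class of sets, and the quantity which it estimates are

$$M_n(A)=\frac1n\sum_{\{k\le n:\,t_k\in A\}}Y_k,\qquad\bar M_n(A)=\frac1n\sum_{\{k\le n:\,t_k\in A\}}\mu(t_k).$$

Put $D_n=\max_{A\in\mathscr A}|M_n(A)-\bar M_n(A)|$. Let $\Phi$ be the standard normal distribution function. When variances exist, let $s_n^2=\operatorname{Var}S_n$.

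**THEOREM 3.** *Let $\mathscr A$ have finite breadth $d$, let the points $t_k$ be arbitrary, and put $K=4C_0^{d+1}$.*

(i) *If the errors are independent and symmetric, then for $\lambda>0$,*

$$P\big[\max_{m\le n}mD_m\ge\lambda\big]\le K\,P[|S_n|\ge\lambda],$$

$$P\Big[\max_{m\le n}mD_m>\lambda\Big(\sum_{k\le n}X_k^2\Big)^{1/2}\Big]\le9K\{1-\Phi(\lambda)\}.$$

(ii) *If the errors are independent, with mean zero and finite variances, then for $\lambda>0$,*

$$P\big[\max_{m\le n}mD_m\ge\lambda+s_n\big]\le K\,P[|S_n|\ge\lambda]. \tag{13}$$

(iii) *Suppose, in addition to the assumptions of* (ii), *that the $|X_k|$ are stochastically dominated by one square integrable variable and that $\liminf s_n^2/n>0$. Then*

$$\limsup_{n\to\infty}\,nD_n\big/(2s_n^2\log\log s_n^2)^{1/2}\le1\quad\text{a.s.},$$

*with equality if $\Delta\in\mathscr A$.*

**PROOF.** Following Wright (1981), we treat the sample size as one more index. The class of sets $\{k\le m:t_k\in A\}$, with $m\le n$ and $A\in\mathscr A$, has breadth at most $d+1$. Indeed, suppose that indices $k_j$ and pairs $(m_j,A_j)$ satisfy (3). Unless $k_j$ is the largest index, we have $k_j\le m_j$, and hence $t_{k_j}\notin A_j$. Discarding the largest index leaves an instance of (3) for $\mathscr A$.

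Apply Theorem 1 to this class, for the $X_k$ and for the $-X_k$. This gives the first inequality in (i). It also gives (13), because a median lies within one standard deviation of the mean.

For the second inequality in (i), condition on the $|X_k|$ and use the first. Pinelis (1994) showed that, for random signs $\eta_k$ and $\sum a_k^2=1$,

$$P\Big[\Big|\sum a_k\eta_k\Big|\ge\lambda\Big]\le(4e^3/9)\{1-\Phi(\lambda)\},$$

and $4e^3/9<9$.

For (iii), put $b_n=(2s_n^2\log\log s_n^2)^{1/2}$. By Hartman and Wintner (1941), $\limsup|S_n|/b_n=1$ a.s., which gives the lower bound when $\Delta\in\mathscr A$.

Fix $\gamma>1$ and an integer $k\ge1$, and put $\delta=\gamma^{-k/2}$. Let $n_j$ be the first $n$ with $s_n^2\ge\gamma^j$. The individual variances are bounded, so $b_{n_{j+1}}/b_{n_j}\to\gamma^{1/2}$. Almost surely, only finitely many of the events

$$|S_{n_j}-S_{n_{j-k}}|\ge(1+2\delta)b_{n_j}$$

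occur. These events are independent when $j$ runs through a residue class modulo $k$, so their probabilities are summable. Apply (13) to each block of indices $(n_{j-k},n_j]$. Almost surely, for all large $j$,

$$\max_{n_{j-k}<m\le n_j}\ \max_{A\in\mathscr A}|S_m(A)-S_{n_{j-k}}(A)|\le(1+3\delta)b_{n_j}.$$

Adding these bounds for $j,j-k,j-2k,\ldots$ gives

$$\limsup nD_n/b_n\le\gamma^{1/2}(1+3\delta)/(1-\delta).$$

Let $k\to\infty$ and then $\gamma\downarrow1$. ∎

Part (iii) carries the law of the iterated logarithm of Wright (1981) over to every partial order which omits a standard example. It uses much less than Theorem 1, and laws of this kind for random designs are known for Vapnik–Chervonenkis classes (Alexander and Talagrand (1989)). Part (i) is where the unchanged level matters. For every design and every sample size, it bounds the tail of the uniform error by a fixed multiple of the tail of the mean error. By Theorem 2, no class of infinite breadth has this property.
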